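# Approximability of Resilient Observation Selection under an Eigenvalue Bound

Claude

*Autonomous unpublished manuscript*

**Abstract—** An operator places $N$ sensors to predict a Gaussian variable, and an adversary then disables $K$ of them. Laszka, Vorobeychik, and Koutsoukos bounded the variance reduction that a greedy placement retains after the attack. Their bound depends on a submodularity ratio that can be arbitrarily small, and their algorithm takes time exponential in $K$. We give polynomial-time guarantees that need only a lower bound $\lambda>0$ on the eigenvalues of the sensors' correlation matrix. Let $k=\min\{K,N-K\}$. For every $1\le K<N$, we obtain approximation ratio $\lambda/(35k)$. This is nearly optimal: if $k\ge N^{\alpha}$ for a constant $\alpha>0$ and $\lambda$ is bounded away from $1$, then ratio $\lambda/k^{1-\varepsilon}$ is unattainable for every fixed $\varepsilon>0$ unless P = NP. For small attacks, we remove the dependence on $K$, obtaining ratio $(1-\varepsilon)\lambda$ for fixed $K$ and $\varepsilon$, and $(1-o(1))\lambda$ for $K=o(\log N/\log\log N)$. Under the Exponential Time Hypothesis, the hardness result already applies when $k$ is a sufficiently large power of $\log N$.

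## I. Introduction

Operators of road networks, power grids, and similar systems estimate the quantities they care about from a limited number of sensors. These sensors are exposed to jamming and physical damage, so a placement should be judged by the information that remains after an attack. Laszka, Vorobeychik, and Koutsoukos [8] formalized this task as *resilient observation selection*. A designer selects $N$ jointly Gaussian observations, an adversary removes $K$ of them, and the value $f(\mathcal S)$ of a selection $\mathcal S$ is the worst-case reduction in the variance of a target variable.

The main theorem of [8] states that a greedy selection $\mathcal S^G$ satisfies

$$f(\mathcal S^G)\ge\left(1-(1-\gamma/N)^{N-K}\right)\mathrm{OPT},\tag{1}$$

where $\gamma$ is a submodularity ratio of the worst-case objective $f$. The algorithm enumerates attacks, so it is efficient only for fixed $K$. Moreover, $\gamma$ is not controlled by the smallest eigenvalue of the correlation matrix, although that eigenvalue alone yields a guarantee when there is no attack [5]. We show that the greedy selection can have value $O(1/N)\cdot\mathrm{OPT}$ even when $K=1$ and the smallest eigenvalue is a constant close to $1$. The later guarantees for non-submodular objectives in [2], [16] also vanish on this example.

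We study what can be guaranteed in polynomial time, given only a lower bound $\lambda>0$ on the eigenvalues. With $k=\min\{K,N-K\}$, the results are as follows. The hardness statements assume that $\lambda$ is bounded away from $1$.

| Attack size | Attainable ratio | Unattainable ratio |
|---|---|---|
| $K$ fixed | $(1-\varepsilon)\lambda$ | |
| $K=o(\log N/\log\log N)$ | $(1-o(1))\lambda$ | |
| $1\le K<N$ | $\lambda/(35k)$ | |
| $k\ge(\log_2 N)^{c(\varepsilon)}$ | $\lambda/(35k)$ | $\lambda/k^{1-\varepsilon}$, assuming ETH |
| $k\ge N^\alpha$ | $\lambda/(35k)$ | $\lambda/k^{1-\varepsilon}$, assuming P ≠ NP |

Here $\varepsilon,\alpha\in(0,1)$ are arbitrary constants, and ETH is the Exponential Time Hypothesis. The last two rows determine the best ratio, jointly in $\lambda$ and $k$, up to a factor of $k^{\varepsilon}$. The first two rows show that small attacks need not affect the guarantee.

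Section II reviews earlier work, and Section III defines the problem. Section IV states the algorithms and results, and Section V concludes. All proofs are in the Appendix.

## II. Related Work

### A. Observation Selection

Das and Kempe [5] analyze greedy selection without attacks. They prove ratio $1-e^{-\gamma_0}$, where $\gamma_0$ is the submodularity ratio of the variance reduction. They also show that $\gamma_0$ is at least the smallest $2N$-sparse eigenvalue, and hence at least $\lambda$. Our Theorem 2 uses their method of comparing marginal gains through eigenvalues.

Pilanci et al. [11] and Xie and Deng [17] study the Boolean, or perspective, relaxation of sparse ridge regression and its randomized rounding. Yi and Li [19] use convex relaxation for low-rank instances. The relaxation in Section IV-C is the perspective relaxation. Our contribution there is a rounding that withstands all attacks of size $K$ simultaneously. Lin et al. [9] prove conditional lower bounds for sparse least squares in terms of the condition number. None of these papers considers removals.

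### B. Resilient Selection

Krause et al. [7] give a bicriteria algorithm for submodular objectives. Orlin et al. [10] respect the budget and obtain, asymptotically in $N$, ratio $1-1/e-\varepsilon$ for constant $K$ and $0.387$ for $K=o(\sqrt N)$. Bogunovic et al. [1] extend the latter ratio to nearly linear $K$. Variance reduction is not submodular in general, so these results do not cover our problem. We do borrow from [10] the idea of treating the removals of a few critical elements as separate objectives.

The closest work is that of Bogunovic, Zhao, and Cevher [2], who allow non-submodular objectives. Their guarantees contain the bipartite subadditivity ratio as a factor. For regression, they bound this ratio using both the smallest and the largest eigenvalue. Tzoumas et al. [15], [16] give guarantees in terms of curvature. These three papers select the individually best elements and then run a greedy algorithm on the others. The algorithm of Theorem 2 follows this design, applied to a modified objective.

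Ye et al. [18] rule out constant-factor approximations for sensor selection and for sensor attack in Kalman filtering. In our setting, selection without attacks has a constant-factor approximation for constant $\lambda$, so the hardness that we prove is caused by the resilience requirement.

## III. Problem Formulation

### Notation

The possible observations $X_i$ are indexed by $\mathcal V=\{1,\dots,n\}$, and $Y$ is the target variable. All variables are jointly Gaussian with mean zero, and each $X_i$ is scaled to unit variance. We write $C$ for their correlation matrix, which we assume is positive definite, and set $b_i=\operatorname{Cov}(Y,X_i)$. Subscripts such as $b_{\mathcal T}$ and $C_{\mathcal T}$ denote subvectors and principal submatrices.

### A. Gaussian Process Regression

A weight vector $w$ reduces the mean squared prediction error by

$$q(w)=\sigma_Y^2-\operatorname{Var}\Big(Y-\sum_i w_iX_i\Big)=2b^\top w-w^\top Cw .$$

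The variance reduction obtained by observing $\mathcal T\subseteq\mathcal V$ is

$$R(\mathcal T)=\sigma_Y^2-\sigma^2_{Y|\mathcal T}=b_{\mathcal T}^\top C_{\mathcal T}^{-1}b_{\mathcal T}=\max_{\operatorname{supp}w\subseteq\mathcal T}q(w).$$

The function $R$ is non-decreasing.

### B. Resilient Observation Selection

Given $K<N\le n$, the problem of [8] is to maximize

$$f(\mathcal S)=\min_{\mathcal A\subseteq\mathcal S:\,|\mathcal A|=K}R(\mathcal S\setminus\mathcal A)$$

over sets $\mathcal S$ of size $N$. By monotonicity, the minimum may equally be taken over all $\mathcal A\subseteq\mathcal V$ with $|\mathcal A|\le K$. We denote the optimum by OPT. An algorithm has *ratio* $r$ if its output always satisfies $f(\mathcal S)\ge r\cdot\mathrm{OPT}$. Throughout, $k=\min\{K,N-K\}$.

### C. Eigenvalue Bounds

The input includes a number $\lambda\in(0,1]$ with $C\succeq\lambda I$, such as the smallest eigenvalue of $C$. This condition holds, for example, if independent measurement noise accounts for at least a $\lambda$ fraction of each sensor's variance.

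Let $C^+=C+(1-\lambda)I$, and define $R^+$ and $\mathrm{OPT}^+$ like $R$ and OPT, with $C^+$ in place of $C$. These quantities describe sensors with additional independent noise of variance $1-\lambda$. Since $C^+\succeq I$ and $C\preceq C^+\preceq C/\lambda$, we have

$$\lambda R(\mathcal T)\le R^+(\mathcal T)\le R(\mathcal T),\qquad R^+(\mathcal T)\le\sum_{i\in\mathcal T}b_i^2,\qquad \mathrm{OPT}^+\ge\lambda\,\mathrm{OPT}.\tag{2}$$

## IV. Analysis

Section IV-A explains why a different algorithm is needed. Section IV-B gives nearly matching bounds for general attack sizes, and Section IV-C gives a stronger guarantee for small attacks.

### A. Limits of the Greedy Algorithm

The algorithm of [8] first selects the $K+1$ observations with the largest $|b_i|$. It then repeatedly adds the observation that maximizes $f$.

**Proposition 1.** *For every $\lambda\in(0,1)$ and even $N\ge4$, there is an instance with $K=1$ and $C\succeq\lambda I$ on which*

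$$f(\mathcal S^G)\le\frac{2\lambda}{(1-\lambda)^2(N-2)}\,\mathrm{OPT}.$$

Appendix A gives the instance. For fixed $\lambda$, it forces the factor in (1) to be $O(1/N)$. Its bipartite subadditivity ratio is also $O(1/N)$ and its total curvature is $1$, so [2] and [16] give no constant ratio on it either.

### B. General Attack Sizes

*1) Computational Complexity:* For large attacks, a loss that is almost linear in $k$ cannot be avoided.

**Theorem 1.** *Fix $\varepsilon,\lambda_0\in(0,1)$. Let $K=K(N)<N$ be an integer and $\lambda=\lambda(N)\in(0,\lambda_0]$ a rational number, both computable in time polynomial in $N$. Suppose that a polynomial-time algorithm has ratio $\lambda/k^{1-\varepsilon}$ on all instances with these parameters and $C\succeq\lambda I$.*

*(a) If $k\ge N^\alpha$ for a constant $\alpha>0$ and all large $N$, then P = NP.*

*(b) If $k\ge(\log_2N)^{2\lceil12/\varepsilon\rceil}$ for all large $N$, then ETH is false.*

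The proof is in Appendix B. In its construction, the designer can afford to protect only one of two groups of sensors. The solutions of a satisfiability problem determine which group needs protection.

The theorem applies, for instance, with $\lambda=0.99$, in which case $R$ has submodularity ratio at least $0.99$. It also applies when $\lambda$ tends to zero with $N$.

*2) Approximation Algorithm:* The following algorithm nearly matches this bound without computing any attack.

**Definition 1: Algorithm for General Attack Sizes.**

1. Let $\mathcal H_0$ consist of the $K$ observations with the largest $|b_i|$, and let $\mathcal H_1$ consist of the next $k$.
2. Set $\mathcal G\leftarrow\mathcal H_1$.
3. While $|\mathcal G|<N-K$, add to $\mathcal G$ an observation $i\notin\mathcal H_0\cup\mathcal G$ that maximizes $R^+(\mathcal G\cup\{i\})$.
4. Return $\mathcal S=\mathcal H_0\cup\mathcal G$.

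**Theorem 2.** *Let $1\le K<N$ and $C\succeq\lambda I$. Let $\Lambda\in[1,k]$ be the largest eigenvalue of any $k\times k$ principal submatrix of $C$. The algorithm of Definition 1 runs in polynomial time, and*

$$f(\mathcal S)\ge\frac{\lambda}{35\Lambda}\,\mathrm{OPT}\ge\frac{\lambda}{35k}\,\mathrm{OPT}.$$

The proof is in Appendix C. For $K\ge N/2$, the algorithm just selects the $N$ individually best observations, and the bound follows from the eigenvalue estimates of [5]. The new case is $K\ll N$, where only submatrices of order $K$ enter $\Lambda$. Since $\Lambda\le k$, Theorem 1 also rules out ratio $\lambda/\Lambda^{1-\varepsilon}$ under the same assumptions.

### C. Special Case: Small Attacks

In this subsection, running time counts arithmetic operations on real numbers, including square roots and exponentials.

We first obtain an additive guarantee for *bounded instances*. In such an instance, $\sigma_Y^2=1$, so that $q\le1$, and we are given numbers $\lambda_i\in(0,1]$ with

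$$M:=C-\operatorname{diag}(\lambda_i)\succeq0 .$$

We define $R^+$ and $\mathrm{OPT}^+$ using $C^+=M+I$, which agrees with Section III-C when all $\lambda_i$ equal $\lambda$. Fix a target value $v\in(0,1]$ and an accuracy $\eta\in(0,1/9]$, and put

$$t=(K+1)/\eta,\qquad\delta=t^{-2}.$$

A fractional selection is a point of $P=\{y\in[0,1]^n:\sum_iy_i\le N\}$. Its relaxed value after the removal of $\mathcal A$ is

$$H_{\mathcal A}(y)=\max_{w:\,w_{\mathcal A}=0}\Big(2b^\top w-w^\top Mw-\sum_i\frac{w_i^2}{y_i}\Big).\tag{3}$$

Here and in (4), a zero denominator forces $w_i=0$, and the corresponding term is omitted.

There are too many attacks to treat individually. We therefore construct a small family of predictors, each of which places large weights on only a few observations.

**Definition 2: Cores and Scenarios.** Let $y\in P$ and $x=(1-\eta)y$. The *core* $\mathcal B_{\mathcal A}$ and the predictor $w^{\mathcal A}$ of a set $\mathcal A$ are computed as follows, starting from $\mathcal B_{\mathcal A}=\emptyset$.

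1. Let $w^{\mathcal A}$ maximize
$$q(w)-\sum_{i\notin\mathcal B_{\mathcal A}}\frac{1-x_i}{x_i}\,w_i^2\quad\text{subject to }w_{\mathcal A}=0.\tag{4}$$
2. If some $i\notin\mathcal A\cup\mathcal B_{\mathcal A}$ has $|(b-Cw^{\mathcal A})_i|>\eta\delta$, add it to $\mathcal B_{\mathcal A}$ and return to step 1.

For $i\notin\mathcal B_{\mathcal A}$, let $z_i^{\mathcal A}=w_i^{\mathcal A}/x_i$, or $0$ if $x_i=0$. The *scenarios* are defined recursively. The empty set is a scenario. If $\mathcal A$ is a scenario with $|\mathcal A|<K$, then so is $\mathcal A\cup\{i\}$ for each $i\in\mathcal B_{\mathcal A}$.

**Lemma 1.** *In a bounded instance, the following hold.*

*(i) Every core has at most $t^6$ elements, and there are at most $2t^{6K}$ scenarios.*

*(ii) The final value of (4) is at least $(1-\eta)H_{\mathcal A}(y)\ge0$.*

*(iii) We have $|z_i^{\mathcal A}|\le\delta$ for all $i\notin\mathcal B_{\mathcal A}$, and $\sum_{i\notin\mathcal B_{\mathcal A}}x_i(1-x_i)(z^{\mathcal A}_i)^2\le1$.*

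*(iv) Every set $\mathcal A^*$ with $|\mathcal A^*|\le K$ contains a scenario $\mathcal A$ with $\mathcal B_{\mathcal A}\cap\mathcal A^*=\emptyset$.*

Next, we round $x$ while preserving all of these predictors. An observation that is strongly correlated with the error of some predictor is selected outright and used to improve that predictor. Every other observation has only a small effect, which we control with a pessimistic estimator in the manner of Raghavan [12].

**Definition 3: Simultaneous Rounding.** Let $\mathcal B$ be the union of the cores of all scenarios, and set $\mathcal S\leftarrow\mathcal B$. Keep a counter $\varphi_j$, initially zero, for each index $j$ that is either $0$ or a scenario. The numbers $z_i^{\mathcal A}$ stay fixed, while the vectors $w^{\mathcal A}$ change. For each $i\notin\mathcal B$ in turn, compute $\rho_{\mathcal A}=(b-Cw^{\mathcal A})_i$ for all scenarios, and take one of two steps.

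1. *Forced step.* If $|\rho_{\mathcal A}|>\delta$ for some scenario, add $i$ to $\mathcal S$. Charge the step to one such $\mathcal A$, and add $\delta\operatorname{sign}(\rho_{\mathcal A})$ to $w_i^{\mathcal A}$.
2. *Free step.* Otherwise, let $c_0=1/\sqrt N$ and
$$c_{\mathcal A}=-\frac{2z_i^{\mathcal A}\rho_{\mathcal A}-(1-2x_i)(z_i^{\mathcal A})^2}{3\delta}.$$
Add $(\xi-x_i)c_j-x_i(1-x_i)c_j^2$ to each $\varphi_j$, where $\xi\in\{0,1\}$ is chosen to minimize the resulting value of $\sum_je^{\varphi_j}$. Set $w_i^{\mathcal A}\leftarrow\xi z_i^{\mathcal A}$ in every scenario, and add $i$ to $\mathcal S$ if $\xi=1$.

**Lemma 2.** *In a bounded instance, suppose that $N\ge t^{8(K+1)}$ and that $H_{\mathcal A}(y)\ge v-\eta$ for every scenario. Then the rounding returns a set with $|\mathcal S|\le N$ and $R(\mathcal S\setminus\mathcal A^*)\ge v-14\eta$ whenever $|\mathcal A^*|\le K$.*

The scenarios depend on $y$. We find a suitable $y$ by the round-or-cut method of Carr et al. [3], implemented with projected gradient steps.

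**Definition 4: Search Procedure.** Start from $y=0$, and repeat the following at most $\lfloor16nN/\eta^2\rfloor+1$ times.

1. Construct the scenarios of $y$. If all of them satisfy $H_{\mathcal A}(y)\ge v-\eta$, apply Definition 3, extend $\mathcal S$ arbitrarily to size $N$, and return it.
2. Otherwise, take a violating scenario $\mathcal A$ and the maximizer $w$ of (3). Let $g_i=(b-Mw)_i^2$ for $i\notin\mathcal A$, and $g_i=0$ for $i\in\mathcal A$. Replace $y$ by the Euclidean projection of $y+\eta g/(16n)$ onto $P$.

**Lemma 3.** *In a bounded instance with $\mathrm{OPT}^+\ge v$, the search procedure returns a set.*

A change of the covariance matrix turns this additive guarantee into a multiplicative one for arbitrary instances.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $C\succeq\lambda I$, and suppose that*

$$N\ge\left(350(K+1)/\varepsilon^2\right)^{8(K+1)}.\tag{5}$$

*A deterministic algorithm using $n^{O(1)}$ operations, with an absolute constant in the exponent, finds a set $\mathcal S$ of size $N$ with*

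$$f(\mathcal S)\ge(1-\varepsilon)\,\mathrm{OPT}^+\ge(1-\varepsilon)\lambda\,\mathrm{OPT}.$$

*Consequently, polynomial time suffices for ratio $(1-\varepsilon)\lambda$ for all $N$ when $K$ and $\varepsilon$ are fixed, and for ratio $(1-o(1))\lambda$ when $K=o(\log N/\log\log N)$.*

Appendix D proves the three lemmas and the theorem.

For sufficiently small $\varepsilon$, this ratio exceeds $1-e^{-\lambda}$, which is the guarantee that [5] gives in terms of $\lambda$ without any attack. On an individual instance with large $\gamma$ and small $\lambda$, bound (1) may still be the better one. For fixed $K$, one can evaluate $f$ efficiently, run both algorithms, and obtain both guarantees.

## V. Conclusion

We studied resilient observation selection given only a lower bound $\lambda$ on the eigenvalues of the correlation matrix. When $k=\min\{K,N-K\}$ grows polynomially with $N$ and $\lambda$ is bounded away from $1$, the best polynomial-time ratio lies between $\lambda/(35k)$ and $\lambda/k^{1-\varepsilon}$, unless P = NP. When $K=o(\log N/\log\log N)$, ratio $(1-o(1))\lambda$ is attainable. Under ETH, the change between these two behaviors occurs at polylogarithmic attack sizes.

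We have not located this change exactly. In addition, condition (5) makes Theorem 3 a theoretical result, and a practical algorithm with the same guarantee remains to be found.

## Appendix

### A. Proof of Proposition 1

Take two groups of observations, each with one leader and $N$ followers. Let $s_i=1$ in the first group and $s_i=-1$ in the second. On these observations, let $C=\lambda I+(1-\lambda)ss^\top$. Leaders have $b_i=1$, and followers have $b_i=1-\lambda$. Add $N$ weak observations with $b_i^2=1/N$, each uncorrelated with all other observations. Any $\sigma_Y^2>b^\top C^{-1}b$ gives a valid joint distribution.

The greedy algorithm first selects the two leaders, which together have $R=2/\lambda$. Suppose that it has also selected $j$ weak observations. Adding another weak observation gives $f=1+(j+1)/N$. Adding a follower gives $f\le1+j/N$: the adversary can remove the other group's leader, and the follower is uncorrelated with $Y$ given its own leader. Hence only weak observations are added, and $f(\mathcal S^G)<2$.

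Now select $N/2$ followers from each group. After any attack, at least $N/2-1$ remain in each group. On such a balanced set, the all-ones vector is an eigenvector of the correlation matrix with eigenvalue $\lambda$. Thus $\mathrm{OPT}\ge(N-2)(1-\lambda)^2/\lambda$. ∎

For the remark after the proposition, note that $j$ followers from one group have $R=j(1-\lambda)^2/(\lambda+(1-\lambda)j)\le1-\lambda$. Splitting the balanced selection by group shows that the bipartite subadditivity ratio, which is the minimum of $(R(\mathcal T)+R(\mathcal U))/R(\mathcal T\cup\mathcal U)$ over disjoint sets, is $O(1/N)$. The total curvature is $1$ because a follower has positive value alone and zero marginal value given its leader.

### B. Proof of Theorem 1

Let $\Phi$ be a system of equations of the forms $u_i+u_{i'}+u_{i''}=1$, $u_i=0$, and $u_i=1$ in $s$ Boolean unknowns. Deciding whether $\Phi$ has a solution is NP-complete, since this includes positive one-in-three satisfiability [13]. Under ETH, it cannot be decided in time $2^{o(s)}$, by the sparsification lemma [6] and the standard linear-size reduction from 3-SAT. We may assume that $s$ is large and that $\Phi$ has at most $s^3$ equations.

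Given $\Phi$ and an unknown $u_r$, we will use the approximation algorithm to compute a bit with the following property:

> (∗) If $\Phi$ has a solution and every solution has $u_r=a$, then the computed bit is $a$.

Setting $u_r$ to this bit preserves solvability. After doing so for $r=1,\dots,s$ in turn, we decide $\Phi$ by checking the resulting assignment. This is the self-reduction argument used for P-selective sets by Selman [14].

**Parameters.** Let $c=\lceil12/\varepsilon\rceil$. Take $N=s^{\lceil c/\alpha\rceil}$ in case (a), and $N=2^{\lceil\sqrt s\rceil}$ in case (b). In both cases $k\ge s^c$ and $N<2^s$. The computation below takes time polynomial in $N$. This is polynomial in $s$ in case (a) and $2^{O(\sqrt s)}$ in case (b), so it suffices to establish (∗).

Write $m=N-K$ and

$$W_d=\sum_{j=1}^d2^{j-1}(d-j+1)=2^{d+1}-d-2 .$$

Let $d$ be the smallest positive integer with $W_d\ge ms^5/k$. Since $s^5\le ms^5/k\le N$ and $W_s\ge2^s-1$, we have $2\le d\le s$. Since $W_d\le4W_{d-1}$, we also have $W_d<4ms^5/k$. Put

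$$h=(s+1)d,\qquad \ell=\Big\lfloor\frac{3m}{16hW_d}\Big\rfloor,\qquad L=4h\ell,$$

$$W=LW_d,\qquad K_0=h(L-\ell)=hL-L/4 .$$

For large $s$, these choices give

$$\ell\ge k/s^8,\qquad L\le k/s^5,\qquad 0.7m\le W\le0.75m,\qquad K_0\le k/20.\tag{6}$$

**Equations.** For each $a\in\{0,1\}$, take a complete binary tree with levels $1,\dots,d$, and introduce a real unknown $u_{a,p}$ for each node $p$. Regard $u_1,\dots,u_s$ as real unknowns too. We form a list of equations with multiplicities. Equations listed separately are treated as distinct even if they coincide.

- *Base equations* have $dL$ copies each. They are the equations of $\Phi$, the pair $u_i=0$ and $u_i=1$ for each $i\le s$, and the two root equations $u_{1,\mathrm{root}}=u_r$ and $u_{0,\mathrm{root}}=1-u_r$. They have at most $2s^4L\le m/20$ copies in total.
- *Tree equations* belong to the nodes. A node $p$ at level $j$ of tree $a$ has the *zero equation* $u_{a,p}=0$, with $L$ copies. If $j<d$, it also has the *flow equation* $u_{a,p}=u_{a,p'}+u_{a,p''}$, where $p',p''$ are its children, with $(d-j)L$ copies. Each tree has $W$ copies in total.
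- The *padding equation* $0=\ell$ has $K-K_0$ copies.

The *route* of a node consists of its zero equation, the zero equations of its ancestors, and its flow equation if it has one. Every route has exactly $dL$ copies, and every tree equation lies on a route.

**Observations.** Each copy $i$ of an equation $e_i^\top u=\beta_i$ becomes one observation. By (6), their number $n$ lies between $N$ and $2N$. Let $\nu=4\lambda/(1-\lambda)$ and $\tau=\min\{1,\nu\}/n^2$. Before scaling to unit variance, define

$$X_i=\tau\beta_iY-e_i^\top U+Z_i .$$

Here $Y$ and the coordinates of $U$ are standard Gaussians, each $Z_i$ is Gaussian with variance $\nu$, and all of them are independent. The covariance matrix of the observations is rational and at least $\nu I$. Its diagonal entries are at most $4+\nu$, because $|\tau\beta_i|\le1$ and $\|e_i\|^2\le3$. Hence $C\succeq\frac{\nu}{4+\nu}I=\lambda I$.

Let $E$ be the matrix with rows $e_i^\top$ for $i\in\mathcal T$. The posterior precision of $Y$ given $\mathcal T$ is $1+\tau^2J(\mathcal T)$, where

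$$J(\mathcal T)=\beta_{\mathcal T}^\top(EE^\top+\nu I)^{-1}\beta_{\mathcal T}=\min_u\Big(\|u\|^2+\frac1\nu\sum_{i\in\mathcal T}(\beta_i-e_i^\top u)^2\Big).$$

Taking $u=0$ gives $\tau^2J\le\tau^2n^3/\nu\le1$. Since $R=\tau^2J/(1+\tau^2J)$, we obtain

$$\tau^2J(\mathcal T)/2\le R(\mathcal T)\le\tau^2J(\mathcal T).\tag{7}$$

**The computed bit.** Let $\mathcal S$ be the output of the approximation algorithm. It contains at least $m+K_0$ observations that are not padding. Let $\mathcal S_0$ be any $m+K_0$ of them. Call a tree *guarded* if $\mathcal S_0$ misses fewer than $L/4$ copies of each of its equations. Guarding both trees requires more than $1.5W\ge1.05m\ge|\mathcal S_0|$ observations, so at most one tree is guarded. We output its index, or $0$ if there is none.

To prove (∗), assume that $\Phi$ has a solution and that every solution has $u_r=a$.

**An unguarded tree gives a small value.** Suppose that tree $a$ is not guarded. Then $\mathcal S_0$ contains at most $dL-L/4$ copies from the route of some node $p$ of this tree. Define $u$ by taking a solution of $\Phi$, assigning $1$ to the path from the root of tree $a$ to $p$, and assigning $0$ to all other nodes of both trees.

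Apart from the padding, $u$ violates only the route of $p$ and one equation in each pair $u_i=0$, $u_i=1$. These equations have at most $sdL+dL-L/4=K_0$ copies in $\mathcal S_0$. The adversary can remove those copies together with the $K-K_0$ observations in $\mathcal S\setminus\mathcal S_0$. By (7),

$$f(\mathcal S)\le\tau^2\|u\|^2\le\tau^2(s+d).\tag{8}$$

**The optimum is large.** By (6), some selection of size $N$ contains all copies of the padding equation, the base equations, and the equations of tree $a$. Let $\zeta=1/(2d+1)$. We claim that $J\ge\ell\zeta^2/\nu$ after every attack on this selection. This is clear if a padding observation survives. So assume that all of them are removed, and hence that at most $K_0$ other observations are removed.

Call a base equation or an equation of tree $a$ *dead* if fewer than $\ell$ of its copies survive, and *live* otherwise. Each dead equation has lost more than a $1-\ell/L$ fraction of its copies. Since $K_0=hL(1-\ell/L)$, the dead equations originally had fewer than $hL=(s+1)dL$ copies in total.

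It suffices to show that every $u$ has a residual of magnitude at least $\zeta$ in some live equation. Suppose that some $u$ does not. Then one equation in each pair $u_i=0$, $u_i=1$ is dead, which accounts for $sdL$ copies. The remaining dead equations have fewer than $dL$ copies. Therefore all other base equations are live, fewer than $d$ tree equations are dead, and no route is entirely dead.

Each $u_i$ is now within $\zeta$ of a bit. Since $4\zeta<1$, these bits solve $\Phi$, so the $r$-th bit is $a$. The root equation then gives $u_{a,\mathrm{root}}>1-2\zeta$.

Let $\mathcal D$ be the set of nodes of tree $a$ whose zero equation is dead and whose ancestors' zero equations are all dead. Then $|\mathcal D|\le d-1$. Since no route is entirely dead, $\mathcal D$ contains no leaf, and the flow equations of its nodes are live. The $|\mathcal D|+1$ children of nodes of $\mathcal D$ that lie outside $\mathcal D$ have live zero equations. (If $\mathcal D$ is empty, use the root in their place.) Summing these flow and zero equations gives

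$$u_{a,\mathrm{root}}<(2|\mathcal D|+1)\zeta\le(2d-1)\zeta=1-2\zeta,$$

a contradiction. This proves the claim, and (7) yields

$$\mathrm{OPT}\ge\frac{\tau^2\ell}{2\nu(2d+1)^2}.\tag{9}$$

**Conclusion.** If tree $a$ were not guarded, then (6), (8), and (9) would give, for large $s$,

$$\frac{f(\mathcal S)}{\mathrm{OPT}}\le\frac{36\nu s^3}{\ell}\le\frac{144\,\lambda s^{11}}{(1-\lambda_0)k}<\frac{\lambda s^{12}}{k}\le\frac{\lambda}{k^{1-\varepsilon}} .$$

This contradicts the assumed ratio. Hence tree $a$ is guarded, and (∗) holds. ∎

### C. Proof of Theorem 2

The algorithm solves $O(nN)$ linear systems. It can work directly with unnormalized rational covariances, so it runs in polynomial time in the bit model.

We use two estimates of the kind found in [5]. Let $w$ attain $R^+(\mathcal T)$, and put $\rho=b-C^+w$. Then $\rho$ vanishes on $\mathcal T$, and $w^\top C^+w=R^+(\mathcal T)$. Changing $w$ by $\Delta$ changes the objective by $2\rho^\top\Delta-\Delta^\top C^+\Delta$. Since $C^+\succeq I$ and $C^+_{ii}\le2$, every set $\mathcal U$ and observation $i$ satisfy

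$$R^+(\mathcal U)\le R^+(\mathcal T)+\sum_{j\in\mathcal U\setminus\mathcal T}\rho_j^2,\qquad R^+(\mathcal T\cup\{i\})\ge R^+(\mathcal T)+\rho_i^2/2.\tag{10}$$

Fix an attack $\mathcal A$, and let $\mu=R^+(\mathcal S\setminus\mathcal A)$. By (2), it suffices to prove $\mathrm{OPT}^+\le35\Lambda\mu$.

Let $\beta=\sum_{i\in\mathcal H_1}b_i^2$. At least $k$ observations of $\mathcal H_0\cup\mathcal H_1$ survive. On any $k$ of them, the sum of the $b_i^2$ is at least $\beta$, and the eigenvalues of $C^+$ are at most $\Lambda+1\le2\Lambda$. Hence

$$\beta\le2\Lambda\mu.\tag{11}$$

An optimal selection for $\mathrm{OPT}^+$ contains a set $\mathcal O$ of $N-K$ observations outside $\mathcal H_0$, and $R^+(\mathcal O)\ge\mathrm{OPT}^+$. If $N-K\le2k$, then (2) and (11) give $\mathrm{OPT}^+\le2\beta\le4\Lambda\mu$, and we are done.

Otherwise, $k=K$, and step 3 makes at least $(N-K)/2$ additions. By (10), each addition increases $R^+(\mathcal G)$ by at least $(R^+(\mathcal O)-R^+(\mathcal G))/(2(N-K))$. The final set therefore satisfies

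$$R^+(\mathcal G)\ge(1-e^{-1/4})R^+(\mathcal O)\ge\mathrm{OPT}^+/5.$$

Now apply (10) with $\mathcal T=\mathcal G\setminus\mathcal A$ and $\mathcal U=\mathcal G$. The set $\mathcal J=\mathcal G\cap\mathcal A$ has at most $k$ elements and avoids $\mathcal H_0$, so $\|b_{\mathcal J}\|^2\le\beta$. Since $w$ vanishes on $\mathcal J$, we have $\rho_{\mathcal J}=b_{\mathcal J}-(Cw)_{\mathcal J}$. For any unit vector $e$ supported on $\mathcal J$, the Cauchy–Schwarz inequality gives

$$(e^\top Cw)^2\le(e^\top Ce)(w^\top Cw)\le\Lambda\mu .$$

Thus $\|(Cw)_{\mathcal J}\|^2\le\Lambda\mu$. Together with (11), this yields

$$R^+(\mathcal G)\le\mu+2\beta+2\Lambda\mu\le7\Lambda\mu,$$

and so $\mathrm{OPT}^+\le35\Lambda\mu$. ∎

### D. Proofs for Small Attacks

**Proof of Lemma 1.** (i) The optimal value of (4) lies in $[0,1]$. Let $\rho=b-Cw^{\mathcal A}$. When $i$ enters the core, its penalty disappears, and adding $\rho_i$ to $w_i^{\mathcal A}$ increases $q$ by $\rho_i^2>(\eta\delta)^2$. Hence $|\mathcal B_{\mathcal A}|\le(\eta\delta)^{-2}\le t^6$. The number of scenarios is at most $\sum_{j=0}^Kt^{6j}\le2t^{6K}$.

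(ii) With an empty core, the objective in (4) is at least $2b^\top w-w^\top Mw-\sum_iw_i^2/x_i$, because $\lambda_i\le1$. Substitute $1-\eta$ times the maximizer of (3). Since $M\succeq0$ and $x=(1-\eta)y$, the resulting value is at least $(1-\eta)H_{\mathcal A}(y)$. Enlarging the core cannot decrease the optimal value.

(iii) For $i\notin\mathcal A\cup\mathcal B_{\mathcal A}$ with $x_i>0$, stationarity in (4) gives $\rho_i=(1-x_i)z_i^{\mathcal A}$. At termination $|\rho_i|\le\eta\delta$, and $1-x_i\ge\eta$, so $|z_i^{\mathcal A}|\le\delta$. The other $z_i^{\mathcal A}$ are zero. The sum in (iii) is the penalty in (4). It is at most $1$ because $q\le1$ and the optimal value is non-negative.

(iv) Take an inclusion-maximal scenario $\mathcal A\subseteq\mathcal A^*$. If $i\in\mathcal B_{\mathcal A}\cap\mathcal A^*$, then $i\notin\mathcal A$, so $|\mathcal A|<K$. But then $\mathcal A\cup\{i\}$ is a larger scenario contained in $\mathcal A^*$. ∎

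**Proof of Lemma 2.** Let $Q\le2t^{6K}$ be the number of scenarios.

*The counters.* In a free step, $|\rho_{\mathcal A}|\le\delta$ and $|z_i^{\mathcal A}|\le\delta$, so $|c_{\mathcal A}|\le|z_i^{\mathcal A}|$. Thus $|c_j|\le1$ for every $j$. The sum of $x_i(1-x_i)c_j^2$ over all free steps is at most $1$. For a scenario this follows from Lemma 1(iii), and for $j=0$ it follows from $\sum_ix_i\le N$.

If $\xi$ were a Bernoulli variable with mean $x_i$, then the inequality $e^a\le1+a+a^2$ for $|a|\le1$ would give

$$\mathbb E\,e^{(\xi-x_i)c_j}\le e^{x_i(1-x_i)c_j^2}.$$

The minimizing choice of $\xi$ therefore does not increase $\sum_je^{\varphi_j}$, which starts at $Q+1$. Consequently, for every $j$,

$$\sum_{\text{free steps}}(\xi-x_i)c_j\le1+\ln(Q+1)\le3+6K\ln t\le3(K+1)t=3\eta t^2.\tag{12}$$

*The predictors.* For each scenario, track the quantity

$$G_{\mathcal A}=q(w^{\mathcal A})-\sum_{i\notin\mathcal B\text{ not yet processed}}x_i(1-x_i)(z_i^{\mathcal A})^2 .$$

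It never exceeds $1$. By Lemma 1(ii), it starts at a value of at least $\max\{0,v-2\eta\}$.

A forced step decreases no $G_{\mathcal A}$. In the scenario to which it is charged, it increases $q(w^{\mathcal A})$ by $2\delta|\rho_{\mathcal A}|-\delta^2\ge\delta^2$.

In a free step, write $z=z_i^{\mathcal A}$. The weight $w_i^{\mathcal A}$ changes from $x_iz$ to $\xi z$, so $G_{\mathcal A}$ changes by

$$2(\xi-x_i)z\rho_{\mathcal A}-(\xi-x_i)^2z^2+x_i(1-x_i)z^2=-3\delta(\xi-x_i)c_{\mathcal A}.$$

This uses the identity $(\xi-x_i)^2-x_i(1-x_i)=(\xi-x_i)(1-2x_i)$ for $\xi\in\{0,1\}$. By (12), the free steps together decrease $G_{\mathcal A}$ by at most $9\eta$. At termination, therefore,

$$q(w^{\mathcal A})\ge v-11\eta,\tag{13}$$

and at most $(1+9\eta)/\delta^2\le t^6$ steps have been charged to each scenario.

*The size.* The cores contribute at most $t^6Q$ observations, and so do the forced steps. Using (12) for $j=0$, together with $N\ge t^{8(K+1)}$ and $t\ge1/\eta$, we get

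$$|\mathcal S|\le4t^{6(K+1)}+(1-\eta)N+3\eta t^2\sqrt N\le(1-\eta+7\eta^2)N\le N .$$

*The attack.* We may assume $v\ge14\eta$, as the claim is otherwise trivial. Given $\mathcal A^*$, choose a scenario $\mathcal A$ by Lemma 1(iv). The final vector $w^{\mathcal A}$ is supported on $\mathcal S$, and its entries outside $\mathcal B_{\mathcal A}$ have magnitude at most $2\delta$. Setting its entries in $\mathcal A^*$ to zero thus changes $\sum_iw_i^{\mathcal A}X_i$ by a variable with standard deviation at most $2K\delta\le\eta$.

Before this change, the prediction error has standard deviation $\sqrt{1-q(w^{\mathcal A})}\le1$. Hence $q$ decreases by at most $2\eta+\eta^2\le3\eta$. By (13), $R(\mathcal S\setminus\mathcal A^*)\ge v-14\eta$. ∎

**Proof of Lemma 3.** Let $y^*\in P$ be the indicator vector of an optimal selection $\mathcal O$ for $\mathrm{OPT}^+$. Consider an execution of step 2, and let $r=b-Mw$. Stationarity in (3) gives $w_i=y_ir_i$ for $i\notin\mathcal A$, so

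$$H_{\mathcal A}(y)=w^\top Mw+g^\top y .$$

In particular, $w^\top Mw\le H_{\mathcal A}(y)<1$. Since $M\succeq0$, $M_{ii}\le1$, and $|b_i|\le1$, it follows that $|r_i|\le2$. Thus $\|g\|^2\le16n$.

For any $\bar w$ supported on $\mathcal O\setminus\mathcal A$, the inequality $(\bar w-w)^\top M(\bar w-w)\ge0$ gives

$$2b^\top\bar w-\bar w^\top(M+I)\bar w\le w^\top Mw+2r^\top\bar w-\|\bar w\|^2\le w^\top Mw+g^\top y^* .$$

Hence $v\le R^+(\mathcal O\setminus\mathcal A)\le H_{\mathcal A}(y)+g^\top(y^*-y)$, and so $g^\top(y^*-y)>\eta$.

Projection onto $P$ does not increase the distance to $y^*$. The update therefore decreases $\|y-y^*\|^2$ by at least

$$\frac{2\eta^2}{16n}-\frac{\eta^2\|g\|^2}{(16n)^2}\ge\frac{\eta^2}{16n}.$$

The squared distance starts at $N$, so there are at most $16nN/\eta^2$ updates. (This is the usual convergence argument for the perceptron; see [4].) ∎

**Proof of Theorem 3.** Let $\kappa=\varepsilon/5$ and $\eta=\kappa^2/14=\varepsilon^2/350$. Condition (5) is then $N\ge t^{8(K+1)}$.

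Let $\beta$ be the $(K+1)$-th largest of the numbers $b_i^2$. Selecting the $N$ individually best observations shows that $\mathrm{OPT}^+\ge\beta/2$. Removing the $K$ individually best observations and applying (2) shows that $\mathrm{OPT}^+\le N\beta$. If $\beta=0$, every selection is optimal. Otherwise, we try each guess $\omega=(1+\kappa)^j\beta/2$, with $j=0,1,\dots$, that is at most $N\beta$.

For a given guess, rescale $Y$ so that $\omega=\kappa$. Take a standard Gaussian $\tilde Y$ independent of the $X_i$, and define

$$\tilde X_i=\frac{X_i+b_i\tilde Y}{\sqrt{1+b_i^2}},\qquad\lambda_i=\frac{\lambda}{1+b_i^2}.$$

Since $C+bb^\top\succeq\lambda I$, this is a bounded instance with target $\tilde Y$. We mark its quantities with a tilde. The Sherman–Morrison formula and the identity $(1+b_i^2)(1-\lambda_i)=1-\lambda+b_i^2$ give

$$\tilde R=\frac{R}{1+R},\qquad\tilde R^+=\frac{F}{1+F},\qquad\text{where }F(\mathcal T)=b_{\mathcal T}^\top\Big(\big(C^++\operatorname{diag}(b_i^2)\big)_{\mathcal T}\Big)^{-1}b_{\mathcal T}.$$

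We claim that $R^+(\mathcal T)\ge\kappa$ implies $F(\mathcal T)\ge\kappa/(1+2\kappa)$. If $b_i^2\le2\kappa$ throughout $\mathcal T$, this follows from $C^+\succeq I$. Otherwise, an observation with $b_i^2>2\kappa$ already gives $F(\mathcal T)\ge b_i^2/(2+b_i^2)\ge\kappa/(1+\kappa)$. Therefore, whenever the guess is at most $\mathrm{OPT}^+$,

$$\widetilde{\mathrm{OPT}}{}^+\ge v:=\frac{\kappa}{1+3\kappa}.$$

Run the search procedure on the bounded instance with this $v$. By Lemma 3, it returns a set for every guess that is at most $\mathrm{OPT}^+$. By Lemma 2 and $R\ge\tilde R$, any returned set satisfies $f(\mathcal S)\ge v-\kappa^2\ge(1-4\kappa)\kappa$. In the original scale, this says $f(\mathcal S)\ge(1-4\kappa)\omega$. We output the set returned for the largest successful guess, which satisfies

$$f(\mathcal S)\ge\frac{1-4\kappa}{1+\kappa}\,\mathrm{OPT}^+\ge(1-\varepsilon)\,\mathrm{OPT}^+ .$$

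By (5) and Lemma 1(i), the number of scenarios, the size of each core, and $1/\eta$ are all at most $N\le n$. Each maximization in (3) or (4) amounts to solving a linear system, and projection onto $P$ takes polynomial time. The total number of operations is therefore $n^{O(1)}$.

If $K$ and $\varepsilon$ are fixed and (5) fails, then $N$ is bounded by a constant, and exhaustive search finds an optimal selection in polynomial time. If $K=o(\log N/\log\log N)$, then (5) holds with $\varepsilon=1/\ln N$ for all large $N$. ∎
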